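# Robustness of Three-Register Automata under Derivative Dynamic Time Warping Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic register automaton (DRA) classifies a sequence of rationals by comparing its letters with a few remembered values. Hong et al. proved that robustness of a DRA with a fixed number of registers is decidable in polynomial time, provided that the perturbation cost is computed by a fixed automaton whose increments are non-negative and affine in the current letters. We show that the increments may also read registers as long as they remain affine, and that the problem becomes undecidable once such increments may be quadratic. This happens for derivative dynamic time warping, the unnormalised warping distance between first differences with squared local cost. There is one fixed DRA, with three registers and equality tests only, for which exact robustness at a given sequence of length nine and a given radius is undecidable. The automaton does no arithmetic: it lays out a resistor network, and minimising the cost performs the computation. If the DRA is part of the input, four registers suffice for every linear derivative estimate. Without warping, non-robustness is NP-complete for a fixed three-register DRA. For second differences, the robustness radius of a given three-register DRA with order tests cannot even be approximated.

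## 1 Introduction

Register automata read sequences over an infinite domain and keep some of the values they have seen for later comparison [8]. Over the ordered rationals they describe peaks, valleys and trends, and they do so without arithmetic. This restriction keeps their emptiness problem decidable, whereas automata that can both add and compare simulate counter machines.

Hong et al. [7] use deterministic register automata (DRAs) as surrogates for neural sequence classifiers. They ask whether a DRA is *robust* at a sequence $v$, that is, whether all sequences within distance $\delta$ of $v$ receive the same label. The distance is computed by a two-head register automaton with an accumulator (RAA). For a fixed RAA and a fixed number of registers, their checker is exact and takes polynomial time. It needs no bound on the length of a counterexample, so it also handles dynamic time warping (DTW) with absolute differences.

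This paper asks how far the class of costs can be enlarged. The increments in [7] are restricted in two ways: they see only the letters under the two heads, and they are affine. A well-known cost that breaks both restrictions is *derivative DTW* (DDTW), introduced by Keogh and Pazzani [9]. It aligns the slopes of two series instead of their values and charges the squared difference of aligned slopes. Variants with first and second derivatives are used in time series classification [5,6]. The following example shows how small the step from [7] to DDTW is.

**Example 1.** Let $v=(0,0)$, and estimate slopes by first differences. Every slope of $w$ must be aligned with the single slope $0$ of $v$, so the DDTW distance from $v$ to $w$ is
$$E(w)=\sum_j (w_{j+1}-w_j)^2 .$$
Robustness at $v$ asks whether all sufficiently smooth sequences are accepted. With absolute values in place of squares, the question is decidable in polynomial time for three-register DRAs (Theorem 2). As it stands, it is undecidable for them (Corollary 1).

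The obstacle to proving undecidability is that a DRA cannot check any linear relation between its registers. Moreover, the whole simulation must fit into one budget $\delta$, however long it runs. Our approach is to read $E(w)$ as the power dissipated in a network with a unit resistor between consecutive letters. An equality test joins two nodes, so the DRA controls the shape of the network. We design pieces of network whose costs telescope and whose cheapest use applies a prescribed linear map to the registers. A last piece lowers the total cost exactly when the simulated computation has halted.

*Contributions.* Our results are as follows.

- **Undecidability for a fixed automaton.** Exact robustness under DDTW with first differences is undecidable for one DRA with three registers and equality guards (Theorem 1).
- **Affine costs that read registers.** The polynomial bound of [7] extends to non-negative affine increments over letters and registers (Theorem 2). Access to registers is therefore harmless on its own.
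- **Other derivative costs.** With the DRA as input, undecidability holds at a constant sequence, and with four registers it holds for every linear derivative estimate, including that of [9] (Corollary 1). Without warping, non-robustness is NP-complete for a fixed three-register DRA (Corollary 2).
- **Inapproximability for second differences.** Given a three-register DRA with order guards, no algorithm distinguishes robustness radius $0$ from radius at least $1$ (Theorem 3).

**Organisation.** Sec. 2 shows the main idea with one register, and Sec. 3 fixes the definitions. Sec. 4 proves Theorem 1. Sec. 5 treats the other costs. Sec. 6 discusses earlier work and open questions.

## 2 Motivating Example

Consider a DRA with one register holding $x$, which has just read the letter $0$. It now expects a block of the form
$$*,\ *,\ *,\ x,\ y,\ *,\ *,\ *,\ 0 .$$
Here $*$ is an arbitrary letter, $x$ is checked against the register, and $y$ is an arbitrary letter that overwrites the register. Moving from $0$ to $x$ in four steps costs at least $x^2/4$, with equality for evenly spaced letters. The least cost of the block is therefore
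$$\tfrac14x^2+(x-y)^2+\tfrac14y^2\;=\;\tfrac34x^2-\tfrac34y^2+2\bigl(y-\tfrac x2\bigr)^2 .$$

*Computing.* Let the DRA read $n$ such blocks, with register values $x_0,\dots,x_n$. Let it then demand a trip from $0$ to $x_n$ in two steps and back in four, which costs $\frac34x_n^2$. The total is
$$\tfrac34x_0^2+2\sum_{j=1}^n\bigl(x_j-\tfrac12x_{j-1}\bigr)^2 .$$
For a given $x_0$, the cheapest word halves the register exactly in every block, and its cost does not depend on $n$.

*Testing.* If the last trip is made slightly cheaper or dearer, the total moves below or above $\frac34x_0^2$. With three registers, the last trip can be cheaper in one direction of $\mathbb R^3$ and dearer in another. The comparison with the budget then reveals where the computed vector points.

## 3 Preliminaries

**Register automata.** We use the model of [7]. A $k$-DRA has finitely many control states and registers $r_1,\dots,r_k$, initially $0$. A transition reads one rational letter. Its guard is a conjunction of comparisons among that letter, the registers and rational constants. Its update assigns to each register the letter, a register value or a constant. At most one transition is enabled at any time. We speak of *equality guards* if only $=$ and $\ne$ occur.

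**Robustness.** Let $D$ be a cost function, $v\in L(\mathcal A)$ and $\delta>0$ rational. A *witness* is a non-empty rational sequence $w\notin L(\mathcal A)$ with $D(v,w)<\delta$. The DRA $\mathcal A$ is *$\delta$-robust at $v$* if there is no witness. The *robustness radius* is the infimum of $D(v,w)$ over $w\notin L(\mathcal A)$.

**Derivative DTW.** A *warping path* for $a\in\mathbb Q^m$ and $b\in\mathbb Q^n$ leads from $(1,1)$ to $(m,n)$ by moves $(1,0)$, $(0,1)$ and $(1,1)$. Its cost is the sum of $(a_i-b_j)^2$ over the pairs $(i,j)$ it visits. Let $\mathrm{DTW}(a,b)$ be the least such cost, without normalisation.

A *linear derivative estimate* is a non-zero rational vector $h=(h_0,\dots,h_d)$ with sum $0$. It maps $w$ to the sequence $\partial_hw$ with entries $\sum_i h_iw_{j+i}$, for $1\le j\le|w|-d$. We put
$$\mathrm{DDTW}_h(v,w)=\mathrm{DTW}(\partial_hv,\partial_hw),$$
with value $\infty$ if a sequence has at most $d$ letters. We omit $h$ for first differences, $h=(-1,1)$. The estimate of [9] is $h=\frac14(-3,2,1)$, and second differences are given by $h=(1,-2,1)$. We call $E(w)$ from Example 1 the *energy* of $w$.

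**Accumulators.** An RAA [7] is a nondeterministic register automaton with one head on $v$ and one on $w$. Each transition advances one or both heads and adds an increment, which must be non-negative whenever the guard holds. The RAA computes the least total increment of an accepting run.

DDTW is computed by an RAA with two registers if we allow quadratic increments that read registers. The registers $r_1,r_2$ hold the letters preceding the current letters $c_1,c_2$. Every transition after the first adds $((c_1-r_1)-(c_2-r_2))^2$.

**Matrices.** For a symmetric matrix $A$ we write $A[x]=x^{\mathsf T}Ax$. Norms are Euclidean norms and the induced operator norms. We write $\mathbf 1=(1,1,1)^{\mathsf T}$.

## 4 Undecidability of Robustness

This section is devoted to our main result.

**Theorem 1.** *There is a DRA $\mathcal A$ with three registers, equality guards and no constants other than $0$ and $1$ for which the following problem is undecidable: given $v\in L(\mathcal A)$ of length nine and a rational $\delta>0$, is $\mathcal A$ $\delta$-robust at $v$ under DDTW?*

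The proof has three steps. We first express acceptance by a Turing machine as a prefix test on two growing words. We then show that a DRA can apply certain linear maps to its registers at a telescoping cost. Finally, we encode the two words by a vector on which these maps act.

### 4.1 Queue Systems

A *queue system* is a finite set of rules $X\to Y$, where $X,Y$ are words over a finite alphabet with $1\le|X|\le|Y|$. One rule is marked as *final*. A *solution* for a word $z$ is a sequence of rules $X_1\to Y_1,\dots,X_n\to Y_n$ in which only the last rule is final and
$$X_1\cdots X_n\ \text{ is a prefix of }\ zY_1\cdots Y_n .$$
The next lemma is the usual reduction to Post's correspondence problem [13,14], without the rules that shrink a configuration.

**Lemma 1 (Reducing acceptance to a prefix test).** *For every nondeterministic Turing machine $M$ there are a queue system and a polynomial-time map from inputs to words $z$ such that $M$ accepts the input iff $z$ has a solution. An accepting computation of $t$ steps gives a solution with $O((t+|z|)^2)$ rules.*

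*Proof.* Assume that $M$ has one tape, never leaves its left end, moves in every step, and stops in its accepting state $q_f$. A configuration is written with the state in front of the scanned symbol. With $\sqcup$ for the blank, the rules are:

- $a\to a$ for each tape symbol $a$;
- $qa\to bq'$ for each right move;
- $cqa\to q'cb$ for each left move and each tape symbol $c$;
- $\#\to\sqcup\#$;
- the final rule $q_f\to q_f$.

Let $z$ be the initial configuration followed by $\sqcup\#$.

Left sides have length at most $3\le|z|$, and no rule shrinks. Hence in a solution, $X_1\cdots X_j$ is already a prefix of $zY_1\cdots Y_{j-1}$. A solution is thus a run of a queue that starts with $z$, removes $X_j$ at the front and appends $Y_j$ at the back.

Suppose the queue holds $C\#$ for a non-accepting configuration $C$. Any sequence of rules that consumes $C\#$ leaves $C'\sqcup\#$ for a successor $C'$ of $C$, and every successor can be obtained in this way. The final rule can be applied exactly when an accepting configuration is reached. Each round uses $O(t+|z|)$ rules. ∎

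### 4.2 Linear Maps from Equality Tests

A *routine* is a finite list of instructions, each of which reads one letter. An instruction accepts any letter, or requires the letter $0$, or requires the content of a specified register, or stores the letter in a specified register. A routine is started just after a letter $0$, and its last instruction requires $0$.

Its *cost* is the least energy of the letters it reads, preceded by that first $0$. We regard the cost as a function of the register vectors $x\in\mathbb Q^3$ before and $y\in\mathbb Q^3$ after the routine. All minima below are attained at rational letters.

Call a symmetric rational $3\times3$ matrix $A$ *dominant* if its off-diagonal entries are negative and its row sums $\rho_i$ are positive. These conditions survive small perturbations. A dominant matrix is positive definite, since
$$A[x]=\sum_{i<j}|A_{ij}|\,(x_i-x_j)^2+\sum_i\rho_ix_i^2 .$$

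**Lemma 2 (Routines for resistor networks).** *Let $A,A'$ be dominant, and let $\ell_1,\ell_2,\ell_3$ be positive integers.*

*(a) Some routine leaves the registers unchanged and has cost $A[x]$.*

*(b) Some routine replaces $x$ by an arbitrary vector $y$ and has cost*
$$A[x]+\sum_i\frac{(x_i-y_i)^2}{\ell_i}+A'[y].$$

*Proof.* A *leg* of length $\ell$ consists of $\ell-1$ arbitrary letters followed by a letter that is tested or stored. By Cauchy–Schwarz, a leg from value $s$ to value $t$ has least energy $(s-t)^2/\ell$. Let $L$ be a large integer.

(a) The trip $0\to x_i\to x_j\to0$ with legs of lengths $L,\ell,L$ costs $(x_i-x_j)^2/\ell+(x_i^2+x_j^2)/L$. If $|A_{ij}|=a/\ell$, make this trip $a$ times. For large $L$, the outer legs of all these trips contribute less than $\rho_i$ to the coefficient of $x_i^2$. If the missing amount is $a'/\ell'$, add $a'$ trips $0\to x_i\to0$ with both legs of length $2\ell'$.

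(b) For $i=1,2,3$, make the trip $0\to x_i\to y_i\to0$ with legs $L,\ell_i,L$, storing $y_i$ in $r_i$. Precede these trips by the routine of (a) for $A-I/L$, and follow them by the routine for $A'-I/L$. Both matrices are dominant for large $L$. ∎

Fix the dominant matrix $P=4I-\mathbf 1\mathbf 1^{\mathsf T}$. Its eigenvalues are $1,4,4$, so $P\succeq I$. The form $P[x]$ will play the role of $\frac34x^2$ in Sec. 2. Call an invertible rational matrix $T$ *realisable* if $\Lambda T^{-1}$ is dominant for some diagonal matrix $\Lambda$ with positive rational diagonal entries.

**Lemma 3 (Linear maps at a telescoping cost).** *For every realisable $T$ there are a rational $\epsilon>0$ with $\|\epsilon T\|\le\frac12$, a symmetric matrix $H\succeq I$, and a routine that replaces $x$ by an arbitrary $y$ at cost*
$$P[x]-P[y]+H[y-\epsilon Tx].$$

*Proof.* Put $H=\Lambda T^{-1}$. After multiplying $\Lambda$ by a large integer, $H-P$ is dominant, and so $H\succeq P\succeq I$. Since $HT=\Lambda$,
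$$H[y-\epsilon Tx]=H[y]-2\epsilon\,y^{\mathsf T}\Lambda x+\epsilon^2H[Tx].$$
Substituting $-2y^{\mathsf T}\Lambda x=\Lambda[x-y]-\Lambda[x]-\Lambda[y]$, the required cost becomes
$$\bigl(P-\epsilon\Lambda+\epsilon^2T^{\mathsf T}HT\bigr)[x]\;+\;\sum_i\epsilon\Lambda_{ii}(x_i-y_i)^2\;+\;\bigl(H-P-\epsilon\Lambda\bigr)[y].$$
Let $1/\epsilon$ be a large common multiple of the numerators of the $\Lambda_{ii}$. Then the two outer matrices are dominant, each $\epsilon\Lambda_{ii}$ is the reciprocal of an integer, and $\|\epsilon T\|\le\frac12$. Lemma 2(b) applies. ∎

### 4.3 Encoding Two Words in Three Registers

Realisable matrices are far from arbitrary. For instance, they have no triangular form in the register coordinates, because the off-diagonal entries of their inverses are all negative. We therefore work in the orthogonal basis
$$\mathbf 1,\qquad f=(1,-1,0)^{\mathsf T},\qquad g=(1,1,-2)^{\mathsf T},$$
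and write $x=\zeta\mathbf 1+\alpha f+\beta g$.

Identify the alphabet of the queue system with $\{1,\dots,S\}$ and put $B=10S+1$. For a word $U$ let $\mathrm{val}(U)=\sum_iU_iB^{-i}$, which lies in $[0,\frac1{10}]$. Encode a pair of words by
$$\langle U,V\rangle=\bigl(\mathrm{val}(U)-\mathrm{val}(V)\bigr)\,\mathbf 1+B^{-|U|}f+B^{-|V|}g .$$

**Lemma 4 (Applying a rule).** *For every rule $X\to Y$ there are realisable matrices $T',T''$ such that $T''T'\langle U,V\rangle=\langle UY,VX\rangle$ for all words $U,V$.*

*Proof. Writing the digits.* Put $a=\mathrm{val}(Y)$, $b=-\mathrm{val}(X)$ and $\pi=\frac13\mathbf 1+af+\frac b3g$. The entries of $\pi$ are positive because $|a|,|b|\le\frac1{10}$. Also $\pi^{\mathsf T}\mathbf 1=1$, $\pi^{\mathsf T}f=2a$ and $\pi^{\mathsf T}g=2b$. Hence $T'=\frac12(I+\mathbf 1\pi^{\mathsf T})$ acts by
$$(\zeta,\alpha,\beta)\mapsto(\zeta+a\alpha+b\beta,\ \alpha/2,\ \beta/2).$$
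Its inverse is $2I-\mathbf 1\pi^{\mathsf T}$. With $\Lambda=\mathrm{diag}(\pi)$ we get $\Lambda T'^{-1}=2\Lambda-\pi\pi^{\mathsf T}$. This matrix is symmetric, its off-diagonal entries are negative, and its row sums are the $\pi_i$. So $T'$ is realisable.

*Advancing the positions.* Put $s=2B^{-|Y|}$ and $t=2B^{-|X|}$, and let $T''$ act by $(\zeta,\alpha,\beta)\mapsto(\zeta,s\alpha,t\beta)$. Since $1\le|X|\le|Y|$, the numbers $\sigma=1/s-1$ and $\tau=1/t-1$ satisfy $\sigma\ge\tau>0$. We have
$$T''^{-1}=I+\tfrac\sigma2ff^{\mathsf T}+\tfrac\tau6gg^{\mathsf T}.$$
Its off-diagonal entries are $\frac\tau6-\frac\sigma2$ and $-\frac\tau3$, which are negative, and its row sums are $1$. So $T''$ is realisable with $\Lambda=I$.

The claim now follows from $\mathrm{val}(UY)=\mathrm{val}(U)+B^{-|U|}\mathrm{val}(Y)$ and the same identity for $VX$. ∎

Define the quadratic form $\Phi(x)=\zeta^2-\beta^2/9$.

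**Lemma 5 (Testing for a prefix).** *Let $|U|\ge|V|$, $c>0$ and $\bar x=c\langle U,V\rangle$. If $V$ is a prefix of $U$, then $\Phi(\bar x)<0$. Otherwise $\Phi(\bar x+e)\ge-\|e\|^2$ for every $e\in\mathbb R^3$.*

*Proof.* Let $\bar\zeta,\bar\beta$ be the coordinates of $\bar x$ along $\mathbf 1$ and $g$. If $V$ is a prefix of $U$, then $0\le\bar\zeta\le\bar\beta/10$, so $\Phi(\bar x)<0$.

Otherwise the words first differ at some position $i\le|V|$. The later digits change $\mathrm{val}(U)-\mathrm{val}(V)$ by at most $B^{-i}/10$, so $|\bar\zeta|\ge\frac9{10}\bar\beta$. Let $e_\zeta,e_\beta$ be the corresponding coordinates of $e$. Then
$$\Phi(\bar x+e)\ \ge\ \tfrac12\bar\zeta^2-e_\zeta^2-\tfrac29\bar\beta^2-\tfrac29e_\beta^2\ \ge\ -e_\zeta^2-\tfrac29e_\beta^2 .$$
The claim follows because $\|e\|^2\ge3e_\zeta^2+6e_\beta^2$. ∎

### 4.4 The Reduction

*Proof of Theorem 1.* Apply Lemma 1 to a universal Turing machine.

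*The automaton.* The DRA $\mathcal A$ has an absorbing state *done*, which is its only non-accepting state. A failed test leads to an accepting sink. The automaton first requires the nine letters
$$1,\ x_1,\ 1,\ x_2,\ 1,\ x_3,\ 1,\ 0,\ 0, \tag{1}$$
where $x_i$ is arbitrary and is stored in $r_i$.

It then goes through the rules cyclically. For each rule it reads a *selector* letter followed by a $0$. If the selector is $0$, the rule is skipped. Otherwise $\mathcal A$ runs the routines of Lemma 3 for the matrices $T'$ and $T''$ of that rule, in this order.

Once the final rule has been applied, $\mathcal A$ runs a routine of cost $P[x]+\frac12\Phi(x)$ and enters *done*. This routine exists by Lemma 2(a), since the matrix of this form,
$$P+\tfrac1{18}\mathbf 1\mathbf 1^{\mathsf T}-\tfrac1{648}gg^{\mathsf T},$$
is dominant. The automaton is deterministic and does not depend on the input of the machine.

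*The instance.* Given $z$, let $\varepsilon$ be the empty word and put
$$H_0=2I+P,\qquad \bar x^0=\tfrac1{100}\langle z,\varepsilon\rangle,\qquad m=\tfrac12H_0\bar x^0,\qquad \delta=2\|m\|^2-H_0[\bar x^0].$$
Completing the square gives, for all $x$,
$$2\|x-m\|^2+P[x]=\delta+H_0[x-\bar x^0]. \tag{2}$$
Taking $x=\bar x^0$ shows $\delta>0$. From $\|H_0\|=6$ and $\|\langle z,\varepsilon\rangle\|<3$ we get $\|m\|<\frac1{10}$ and $\delta<\frac1{50}$. Let
$$v=(1,m_1,1,m_2,1,m_3,1,0,0).$$
The run on $v$ ends before any rule is applied, so $v\in L(\mathcal A)$.

*The alignment.* Let $w\notin L(\mathcal A)$. It begins as in (1), say with register vector $x^0$. The sequence $\partial v$ has eight entries. Consecutive ones differ by at least $1$, the first seven have absolute value at least $\frac9{10}$, and the last is $0$.

Consider a warping path of cost below $\delta$. Aligning one entry of $\partial w$ with two consecutive entries of $\partial v$ costs at least $\frac12$. So each entry $j$ of $\partial w$ is aligned with a single entry $i(j)$ of $\partial v$, where $i(1)=1$ and $i(j+1)\le i(j)+1$. The eighth entry of $\partial w$ is $0$, which forces $i(8)=8$. Hence $i(j)=\min(j,8)$. The cost of this path is
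$$2\|x^0-m\|^2+E(w_9w_{10}\cdots). \tag{3}$$
Thus $w$ is a witness iff (3) is below $\delta$.

*Telescoping.* Suppose $w$ applies the rules $X_1\to Y_1,\dots,X_n\to Y_n$, and put $U=zY_1\cdots Y_n$ and $V=X_1\cdots X_n$. Then $|U|\ge|V|$.

Number the $2n$ routines of Lemma 3 in the order in which they run. Let $T_j$ be the scaled matrix $\epsilon T$ of the $j$-th routine, $H_j$ its matrix $H$, and $x^j$ the register vector after it. Define the errors
$$\xi_0=x^0-\bar x^0,\qquad \xi_j=x^j-T_jx^{j-1}\quad(1\le j\le 2n).$$
When we add up the costs of the routines, the terms $P[x^j]$ cancel for $j\ge1$. By (2), expression (3) is therefore at least
$$\delta+\sum_{j=0}^{2n}H_j[\xi_j]+\tfrac12\Phi(x^{2n}). \tag{4}$$
Conversely, fix any rational vectors $x^j$. Choose the letters on the legs optimally, take the non-zero selectors small, and end the word on reaching *done*. This brings (3) arbitrarily close to (4).

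By Lemma 4, the vector $\bar x=T_{2n}\cdots T_1\bar x^0$ is a positive multiple of $\langle U,V\rangle$.

*Correctness.* Suppose $z$ has a solution. Apply its rules with all $\xi_j=0$. Then (4) equals $\delta+\frac12\Phi(\bar x)$, which is below $\delta$ by Lemma 5. So there is a witness.

Suppose $z$ has no solution, and let $w\notin L(\mathcal A)$. Then $V$ is not a prefix of $U$. Put $e=x^{2n}-\bar x$. Since $\|T_j\|\le\frac12$, Cauchy–Schwarz gives
$$\|e\|^2\le\Bigl(\sum_j2^{-(2n-j)}\|\xi_j\|\Bigr)^2\le\tfrac43\sum_j\|\xi_j\|^2 .$$
By Lemma 5 and $H_j\succeq I$, expression (4) is at least
$$\delta+\sum_j\|\xi_j\|^2-\tfrac23\sum_j\|\xi_j\|^2\ \ge\ \delta .$$
So there is no witness. Hence $\mathcal A$ is $\delta$-robust at $v$ iff the machine does not accept. ∎

*Remark 1.* Witnesses can be enumerated, so non-robustness is complete for the recursively enumerable sets. For witnesses of a given length the problem is decidable: there are finitely many order types and warping paths, and each pair yields a convex quadratic program. Hence no computable function of $v$ and $\delta$ bounds the length of a shortest witness for $\mathcal A$.

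## 5 Other Perturbation Costs

We now vary the cost. We first show that reading registers does not by itself cause the difficulty, and then turn to other derivative costs.

### 5.1 Affine Increments

**Theorem 2.** *Fix $k$ and an RAA whose increments are affine in the current letters and its registers, and non-negative under their guards. Robustness of $k$-DRAs under the cost it computes is decidable in polynomial time.*

*Proof.* We adapt the shortest-path reduction of [7].

*Product.* Form the product of the RAA with the complement of the DRA. Keep the position of the first head in the control state, and the letter under the second head in an extra register. This gives a one-head automaton of polynomial size with a fixed number of registers, in which some transitions consume no letter.

Let $C$ contain $0$, the letters of $v$ and all constants. Refine each state and guard so that it fixes the complete order type over $C$ of the values involved. The size remains polynomial. By density of $\mathbb Q$, every path from the initial state is followed by some rational word. The closure of the set of these words is the polyhedron obtained by relaxing $<$ to $\le$. The cost of the path is affine and non-negative on this polyhedron.

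*Finitely many values.* Take a point of the polyhedron at which some value $y\notin C$ occurs. Move all coordinates equal to $y$ together, until they meet another coordinate or an element of $C$. No constraint is violated on the way. If the cost is constant along this line, move towards $0$. Otherwise move in the direction of decreasing cost, where a meeting must occur because the cost stays non-negative.

Each such move reduces the number of values outside $C$. Hence the least cost of the path is attained with all letters in $C$.

*The graph.* The robustness radius is therefore the length of a shortest path to a final state in the graph of configurations with values in $C$, under the relaxed guards. This graph has polynomial size and non-negative weights. ∎

The cost $\sum_j|w_{j+1}-w_j|$ from Example 1 is of this kind. The RAA stores the previous letter, and a guard determines the sign of the difference.

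### 5.2 Constant References and Other Estimates

**Corollary 1.** *Fix a linear derivative estimate $h=(h_0,\dots,h_d)$. Given a four-register DRA with equality guards and a rational $\delta>0$, it is undecidable whether the DRA is $\delta$-robust under $\mathrm{DDTW}_h$ at the zero sequence of length $d+1$. For first differences, three registers suffice.*

*Proof.* At this reference, the distance to $w$ is $\|\partial_hw\|^2$.

*First differences.* Make the entries of $m$ constants of the automaton, and replace (1) by
$$0,\ m_1,x_1,m_1,\ 0,\ m_2,x_2,m_2,\ 0,\ m_3,x_3,m_3,\ 0 .$$
These letters have energy $2\|m\|^2+2\|x^0-m\|^2$. The energy of a rejected word is thus (3) plus $2\|m\|^2$, and the proof of Theorem 1 applies with radius $\delta+2\|m\|^2$.

*Other estimates.* Let $w^{(d)}$ arise from $w$ by repeating every letter $d$ times. A fourth register can check the repetitions. So some four-register DRA rejects exactly the words $w^{(d)}$ such that $w$ is rejected by the automaton just described.

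Every window of $d+1$ letters in $w^{(d)}$ contains exactly one boundary between blocks, and each boundary occurs once in each of the $d$ possible places. Since $\sum_lh_l=0$,
$$\|\partial_hw^{(d)}\|^2=c_h\,E(w),\qquad c_h=\sum_{i=1}^d\Bigl(\sum_{l\ge i}h_l\Bigr)^2>0 .$$
It remains to multiply the radius by $c_h$. ∎

### 5.3 No Warping

The *lock-step* derivative distance is $\|\partial v-\partial w\|^2$ if $|v|=|w|$, and $\infty$ otherwise.

**Corollary 2.** *For some fixed three-register DRA with equality guards, non-robustness under the lock-step derivative distance is NP-complete, with numbers given in binary.*

*Proof.* For membership, guess the order type of $w$ over the constants and check that the DRA rejects it. Then minimise the cost over the closure of this order type. This is a convex quadratic program, which is solvable exactly in polynomial time [10].

For hardness, build $\mathcal A$ from a polynomial-time nondeterministic machine for SAT. The numbers $m_i$ and $\delta$ have $O(|z|)$ bits. Each applied rule accounts for boundedly many letters. By Lemma 1, a satisfiable formula therefore has a witness of polynomial length.

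Pad $v$ with zeros to this polynomial bound. The padded sequence is accepted, since all its selectors are $0$. Its distance to a rejected word of the same length is exactly (3). Padding a witness with zeros keeps it rejected and does not change (3). The correctness argument of Theorem 1 now applies. ∎

### 5.4 Second Differences

In Theorem 1, a long computation moves the radius only slightly. With second differences a gap can be forced, by a more direct simulation.

**Theorem 3.** *Let $h=(1,-2,1)$ and $v=(0,0,0)$. Given a three-register DRA with order guards that accepts $v$, no algorithm distinguishes robustness radius $0$ from robustness radius at least $1$ under $\mathrm{DDTW}_h$.*

*Proof.* We reduce from the halting problem for two-counter machines started with zero counters [11]. We may assume that the first instruction is an increment. The cost of $w$ is $\sum_j(w_{j+2}-2w_{j+1}+w_j)^2$.

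*The automaton.* Name the registers $r_0,r_1,r_2$. On its first letter the DRA sets them to $8,4,4$. To *double* a register holding $y$, it skips non-zero letters until it reads $0$, then requires the letter $y$, and then stores the next letter $y'$ in that register. These three letters contribute $(y'-2y)^2$ to the cost. To *quadruple* is to double twice.

Let $a_i$ count the quadruplings of $r_i$. Counter $i\in\{1,2\}$ is represented by $a_i-a_0$. An increment quadruples $r_i$, and a decrement quadruples the other two registers. The counter is taken to be zero iff $r_i<r_0$, and a successful zero test quadruples all three registers.

As before, failed equality tests lead to an accepting sink. The DRA rejects exactly when it has reached the halting instruction, so it accepts $v$.

*Soundness.* In a word of cost below $1$, every doubling has $|y'-2y|<1$. After $t$ doublings, a register with initial value $y_0$ is thus within less than $2^t$ of $2^ty_0$. Between instructions we therefore have
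$$7\cdot4^{a_0}<r_0<9\cdot4^{a_0},\qquad 3\cdot4^{a_i}<r_i<5\cdot4^{a_i}\quad(i=1,2).$$
As long as $a_i\ge a_0$, this gives $r_i<r_0$ iff $a_i=a_0$. By induction the simulation is faithful. If the machine does not halt, the radius is at least $1$.

*Completeness.* If the machine halts, perform every doubling exactly. Choose the first letter so that the first four letters form an arithmetic progression.

It remains to connect the last two letters $y,y'$ of one doubling with the first two letters $0,y''$ of the next. Use the values at $2,\dots,L-1$ of the polynomial of degree at most three through $(0,y)$, $(1,y')$, $(L,0)$ and $(L+1,y'')$. Its second and third divided differences at these points are $O(1/L)$ and $O(1/L^2)$. Hence each of the $L$ second differences involved is $O(1/L)$, and their squares sum to $O(1/L)$.

An arbitrarily small perturbation makes the inserted letters non-zero. The number of doublings does not depend on $L$, so the radius is $0$. ∎

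## 6 Related Work and Conclusion

The closest earlier work is [7]. It supplies the model and the polynomial checker, and Theorem 2 is a modest extension of its argument. The only lower bound observed there is PSPACE-hardness for an unbounded number of registers, inherited from emptiness [3]. Register automata with explicit arithmetic are studied in [2]. In contrast, the automaton of Theorem 1 only copies and compares values. We know of no earlier undecidability result for the robustness of such automata under a non-negative time series distance.

Several ingredients of our proof are classical. Encoding two words by $3\times3$ matrices goes back to Paterson [12], and squaring turns equalities into threshold tests in undecidability proofs for probabilistic automata [1]. The reading of a sum of squared differences as dissipated power is standard [4]. The telescoping in Lemma 3 is a form of impedance matching in ladder networks [16], or equivalently of completing the square in linear-quadratic control [15]. Our part is to fit a universal computation into the maps that a three-terminal passive network can apply, and to test its outcome within a fixed budget.

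In summary, exact robustness checking extends to all non-negative affine increments over letters and registers, but it does not extend to quadratic ones. For DDTW, no checker is sound, complete and terminating, even on one fixed three-register automaton.

Some questions remain. We do not know whether robustness under DDTW is decidable with one or two registers. Theorem 1 concerns exact comparison with the radius, and its gap shrinks exponentially with the length of the simulated computation. Whether the radius can be approximated for first differences is open. DDTW with absolute local cost at a non-constant reference is also not covered by our results, because its increments are not affine on order types.
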